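# Size-Free and Non-Lipschitzian Confidence Bounds in Mixed-Integer Stochastic Optimization Under Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately $N$ scenarios can certify the optimal value of a stochastic program with $d$ integer or continuous variables. We assume only that the *expected* cost is convex and that the random cost has variance at most $\sigma^2$ at each feasible point. The sampled costs may be nonconvex and discontinuous. There are three findings. (i) Once $N\gtrsim d\ln(2d)+\ln(1/\alpha)$, a confidence interval of length $O(\sigma\sqrt{(d+\ln(1/\alpha))/N})$ can be constructed, together with a solution of the same accuracy. No Lipschitz constant, gradient moment, diameter or count of feasible points enters. (ii) Every compact mixed-integer convex set has $(4q)^{2d}$ points that include a $1/q$-minimizer of every convex function with values in $[0,1]$. (iii) The rate is minimax optimal. For convex sampled costs on an arbitrary finite region, the sample complexity is governed by the logarithm of the Helly number, up to an additive $O(d)$. The statistical results extend to infinite variance.

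## 1. Introduction

Our subject is the stochastic optimization (SO) problem
$$F^*:=\inf_{x\in\mathcal X}F(x),\qquad F(x):=\mathbb E[f(x,\xi)],\tag{1}$$
where $\mathcal X\subset\mathbb R^d$ is nonempty and compact and $f$ is measurable. Given i.i.d. scenarios $\xi_1,\dots,\xi_N$, we seek non-asymptotic confidence bounds (NCBs) satisfying
$$\mathrm{Prob}[L_{N,\alpha}\le F^*\le U_{N,\alpha}]\ge1-\alpha.\tag{2}$$

Tong, Liu & Royset (2025) asked whether such bounds survive when both Lipschitz constants and light tails are given up. They obtained positive answers through sample average approximation (SAA) and diametrical risk minimization (DRM). Their bounds, like the earlier ones, still pay one of two prices.

- **Regularity of the sampled cost.** The convex bounds need a convex region and convex sampled costs. They grow with a moment of the gradient noise times the diameter.
- **Size of the region.** Bounds for nonconvex regions grow with a covering number. For integer programs this is the classical factor $\ln|\mathcal X|$, which is unbounded even in one variable.

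**Main Research Question:** *Can both prices be avoided, even with integer variables, and what is then the shortest possible interval?*

*Main result 1:* Let $\mathcal X$ be any compact mixed-integer convex set and let $F$ be convex. Suppose that $f(x,\xi)$ has $p$th central moment at most $\sigma^p$ at each feasible point, where $1<p\le2$. For $N\ge C(d\ln(2d)+\ln(2/\alpha))$, Theorem 4.1 achieves (2) with
$$U_{N,\alpha}-L_{N,\alpha}\le C\sigma\Big(\frac{d+\ln(2/\alpha)}N\Big)^{1-1/p}.\tag{3}$$
It also returns a feasible solution whose expected cost lies in the interval. Nothing is assumed about how the noise varies with $x$. If $F$ is only within $\eta$ of a convex function, the length increases by $8\eta$.

*Main result 2:* Theorem 4.4 supplies the underlying geometry. Approximate convex minimization over a mixed-integer convex set reduces to a list of $2^{O(d)}$ points. The list is chosen before the objective is known, and its length does not depend on the size or shape of the set.

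*Main result 3:* Theorem 4.6 shows that (3) is optimal for every division of the variables into integer and continuous ones. Together with Theorem 4.8, it also identifies what replaces $\ln|\mathcal X|$ for convex sampled costs on a general finite region.

### 1.1. Organization

Section 2 reviews earlier work, Section 3 gives the assumptions, and Section 4 states the results. Section 5 concludes. All proofs are in Sections A–E.

### 1.2. Notation

Write $\mathbb M:=\mathbb Z^n\times\mathbb R^{d-n}$, where $0\le n\le d$. A real function $G$ on a set is *convex* if $G(\sum_i\lambda_ix_i)\le\sum_i\lambda_iG(x_i)$ whenever the $x_i$ and their convex combination all belong to the set. The letters $C$ and $c$ denote positive universal constants, which may change from line to line and do not depend on $p$.

## 2. Related Work

Kleywegt, Shapiro & Homem-de-Mello (2002) bound the sample size of discrete SO in terms of $\ln|\mathcal X|$. Cheng, Zheng, Molinaro & Basu (2026) study the sample complexity of integer variables under Lipschitz or smoothness conditions.

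For convex regions, Guigues, Juditsky & Nemirovski (2017) derive NCBs from light-tailed costs and gradients, and Tong et al. (2025) extend these to finite moments. Those bounds have no explicit factor $d$, so they can be smaller than (3) when the gradient noise is known to be small. Oliveira & Thompson (2023) treat heavy tails using a random continuity modulus and metric entropy. DRM (Norton & Royset, 2023) removes the modulus but retains a covering number. Feldman (2016) shows that SAA solutions can fail for bounded non-Lipschitz convex costs already in the plane.

Our proofs draw on several known ideas.

- Lemma A.1 adapts the volume inequality of Milman & Pajor (2000). It is related to the Macbeath-region coverings of Arya, da Fonseca & Mount (2023).
- Dadush, Eisenbrand & Rothvoss (2023) use residue classes to preserve integrality. Their modulus is of order $n$, which gives $n^{O(n)}$ classes. Ours does not depend on the dimension.
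- Helly-type certificates for mixed-integer convex minimization appear in Baes, Oertel & Weismantel (2016) and Basu & Oertel (2017).
- Section B combines branching on flat directions (Lenstra, 1983; Oertel, Wagner & Weismantel, 2012) with the random thresholds of reproducible learning (Impagliazzo, Lei, Pitassi & Sorrell, 2022).
- Pointwise estimates use the median of means (Nemirovski & Yudin, 1983).
- The lower bound uses the standard second-moment method and limited independence, as in Goldreich, Goldwasser & Ron (1998).

## 3. Assumptions and Preliminaries

**Assumption 3.1.** For known $p\in(1,2]$ and $\sigma>0$, we have $\mathbb E|f(x,\xi)-F(x)|^p\le\sigma^p$ for every $x\in\mathcal X$.

*Remark 3.2.* For $p=2$ this is the weakest case of Assumption 3.5 of Tong et al. (2025). It concerns one point at a time and gives no control of the supremum of the noise.

**Assumption 3.3.** $\mathcal X=K\cap\mathbb M$ for a compact convex set $K$. For a known $\eta\ge0$, there is a convex $G:\mathcal X\to\mathbb R$ with $|F-G|\le\eta$.

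*Remark 3.4.* The main case is $\eta=0$. Allowing $\eta>0$ covers integer recourse models whose expected cost has a uniform convex approximation (Romeijnders, Schultz, van der Vlerk & Klein Haneveld, 2016). The function $G$ need not be known. Its infimum $G^*$ is finite, since $\mathcal X$ is a finite union of compact convex sets.

The *Helly number* $h(S)$ of $S\subset\mathbb R^d$ is the least $h$ with the following property: every finite family of convex sets with no common point in $S$ has at most $h$ members with no common point in $S$. We use four published facts.

- **(F1)** $h(\mathbb M)=(d-n+1)2^n$, which is at most $2^d$ (Doignon, 1973; Hoffman, 1979; Averkov & Weismantel, 2012).
- **(F2)** If a convex body in $\mathbb R^k$ has no integer point, then some function $x\mapsto\langle u,x\rangle$ with $u\in\mathbb Z^k\setminus\{0\}$ varies over it by at most $c_0k^2$. Here $c_0$ is universal (Kannan & Lovász, 1988).
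- **(F3)** For $1<p\le2$, the mean of $b$ i.i.d. centered variables with $p$th absolute moment at most $\sigma^p$ has $p$th absolute moment at most $2\sigma^pb^{1-p}$ (von Bahr & Esseen, 1965).
- **(F4)** A bounded convex set $S\subset\mathbb R^k$ satisfies $\mathrm{vol}(S-S)\le4^k\mathrm{vol}(S)$ (Rogers & Shephard, 1957).

## 4. Non-Asymptotic Confidence Intervals

### 4.1. NCBs for Mixed-Integer SO

**Theorem 4.1** (Mixed-integer SO, heavy-tailed). *Let Assumptions 3.1 and 3.3 hold, let $\alpha\in(0,1)$, and let $N\ge C(d\ln(2d)+\ln(2/\alpha))$. Algorithm 1 below returns $\hat x\in\mathcal X$ and bounds such that, with probability at least $1-\alpha$,*
$$L_{N,\alpha}\le F^*\le F(\hat x)\le U_{N,\alpha}.$$
*The length always satisfies*
$$U_{N,\alpha}-L_{N,\alpha}\le C\sigma\Big(\frac{d+\ln(2/\alpha)}N\Big)^{1-1/p}+8\eta .$$

*Proof.* See Section C. ∎

*Remark 4.2.* For $p=2$, $\eta=0$ and accuracy $\varepsilon\le\sigma$, the sample size is
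$$O\big(\sigma^2\varepsilon^{-2}(d+\ln(1/\alpha))+d\ln(2d)\big).$$
Thus a general integer variable costs the same, in order, as a binary or a continuous one.

*Remark 4.3.* Neither SAA nor DRM with a fixed radius $\gamma$ achieves this. Take $\mathcal X=\{1,\dots,M\}$ and let $f(\cdot,\xi)$ equal independent signs $\pm\sigma$ on consecutive intervals of length $2\gamma+2$. Then $F\equiv0$. For fixed $N$, both methods return the value $-\sigma$ with probability tending to one as $M\to\infty$.

The proof has two ingredients. The first removes the size of the region.

**Theorem 4.4** (Universal shortlist). *Let $A\subset\mathbb M$ be nonempty and compact, let $P=\mathrm{conv}\,A$, and let $q\ge1$ be an integer. There is a set $Y\subset P\cap\mathbb M$ with $|Y|\le(4q)^{2d}$ that meets $(1-\frac1q)x+\frac1qP$ for every $x\in A$. Consequently, every convex $G$ on $P\cap\mathbb M$ satisfies*
$$\min_YG\le\inf_AG+\tfrac1q\big(\sup_AG-\inf_AG\big).\tag{4}$$

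*Proof.* See Section A. ∎

The error in (4) is proportional to the range of $G$, which our assumptions do not bound. The second ingredient removes this dependence using a single scenario.

**Proposition 4.5** (Localization from one scenario). *Let $\mathcal X$ and $G$ be as in Assumption 3.3. Let $\hat G$ be a random function with $\mathbb E|\hat G(x)-G(x)|\le s$ for every $x\in\mathcal X$. Given $s$, $\varepsilon>0$, $\alpha\in(0,1)$ and one realization of $\hat G$, a randomized procedure returns a nonempty $Y\subset\mathcal X$ that always satisfies*
$$\ln|Y|\le Cd\Big(d\ln(2d)+\ln\big(2+\tfrac{s}{\alpha\varepsilon}\big)\Big).\tag{5}$$
*With probability at least $1-\alpha/2$, it also satisfies $\min_YG\le G^*+2\varepsilon$.*

*Proof.* See Section B. ∎

### 4.2. Optimality and General Feasible Regions

Call a polytope *empty* if its intersection with $\mathcal X$ is exactly its vertex set.

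**Theorem 4.6** (Lower bound). *Suppose the compact set $\mathcal X$ contains a convex set of dimension $k\ge0$ and has an empty polytope with $\nu\ge1$ vertices. Let $\alpha\le1/16$ and $N\ge k+\ln(\nu/\alpha)$. Consider the instances in which $f(\cdot,\xi)$ is convex on $\mathbb R^d$ and the bound of Assumption 3.1 holds on all of $\mathbb R^d$. If a procedure satisfies (2) on all these instances, then on one of them, with probability at least $1/2$,*
$$U_{N,\alpha}-L_{N,\alpha}\ge c\sigma\Big(\frac{k+\ln(\nu/\alpha)}N\Big)^{1-1/p}.$$

*Proof.* See Section D. ∎

*Remark 4.7.* If $\{0,1\}^n\times[0,1]^{d-n}\subset\mathcal X\subset\mathbb M$, take $\nu=2^n$ and $k=d-n$. This matches (3). If $\mathcal X$ is a circle, then $\nu$ is arbitrary, and the worst-case length does not tend to zero with $N$. Some structure in the region is therefore necessary.

When the sampled costs are themselves convex, a finite Helly number is enough.

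**Theorem 4.8** (Arbitrary region, convex sampled costs). *Let $\mathcal X$ be compact with $h:=h(\mathcal X)<\infty$. On $K=\mathrm{conv}\,\mathcal X$, suppose that every $f(\cdot,\xi)$ is convex, $F$ is lower semicontinuous, and the bound of Assumption 3.1 holds. Let $m$ be the least odd integer with $m\ge8d+\log_2(3h/\alpha)$, and let $N\ge m$. Let $F_1,\dots,F_m$ be the average costs over disjoint blocks of $b=\lfloor N/m\rfloor$ scenarios, and set*
$$\hat v=\inf_{x\in\mathcal X}\mathrm{median}\{F_1(x),\dots,F_m(x)\},\qquad\varepsilon=2^{11}\sigma b^{-(1-1/p)}.$$
*Then $F^*\in[\hat v-\varepsilon,\ \hat v+6\varepsilon]$ with probability at least $1-\alpha$.*

*Proof.* See Section E. ∎

*Remark 4.9.* For finite $\mathcal X$, the largest empty polytope has exactly $h$ vertices (Hoffman, 1979). For $p=2$ and small $\varepsilon$, the optimal sample size in this model therefore lies between $c\sigma^2\varepsilon^{-2}\ln(h/\alpha)$ and $C\sigma^2\varepsilon^{-2}(d+\ln(h/\alpha))$, for every finite region.

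### 4.3. Discussion of the Procedure

Put $a_i=2^{2^i}$, so that $\sum_{i\ge0}1/a_i<1$. Section C fixes a parameter $B\ge1$ of order $N/(d+\ln(2/\alpha))$. Set $\varepsilon_0=8\sigma B^{-(1-1/p)}$ and $\varepsilon=\varepsilon_0+\eta$.

**Algorithm 1** (Repeated shortlisting)

1. Apply Proposition 4.5 to $\hat G=f(\cdot,\xi_1)$ with $s=\sigma+\eta$. Let $J\ge0$ be the least integer for which $16d\ln a_J$ is at least the right side of (5). Call the output $Y_J$.
2. For $i=J,\dots,0$:
   - Let $m_i$ be the least odd integer with $m_i\ge32d+2+2^{1-i}\log_2(2/\alpha)$.
   - Take $m_i$ fresh blocks of $\lceil B/a_i\rceil$ scenarios. For $y\in Y_i$, let $\hat F_i(y)$ be the median of the block averages.
   - If $i\ge1$, set $A_i=\{y\in Y_i:\hat F_i(y)\le\min_{Y_i}\hat F_i+2a_i\varepsilon\}$. Let $Y_{i-1}$ be the shortlist of $A_i$ with $q=4a_i^2$.
3. Return a minimizer $\hat x$ of $\hat F_0$ on $Y_0$, with $L_{N,\alpha}=\hat F_0(\hat x)-6\varepsilon$ and $U_{N,\alpha}=\hat F_0(\hat x)+2\varepsilon$.

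All geometric choices follow rules fixed in advance. Only countably many configurations can then arise, so the outputs are measurable.

The algorithm evaluates $f$ at finitely many points, all feasible, but it does not run in polynomial time. Exponentially many evaluations are unavoidable in this generality, because every function on $\{0,1\}^n$ is convex.

## 5. Conclusions

Convexity of the expected cost and one pointwise moment bound suffice to solve a mixed-integer stochastic program, and to certify its value, at the minimax rate. The size of the region and the regularity of the sampled costs play no role. Two gaps remain. We do not know whether the requirement $N\gtrsim d\ln(2d)$ in Theorem 4.1 can be lowered to $N\gtrsim d$. For a general finite region, Remark 4.9 leaves an additive gap of order $d$.

## A. Proof of Theorem 4.4

**Lemma A.1.** *Let $P\subset\mathbb R^d$ be a polytope, let $z\in P$, and put $\Sigma_z=(P-z)\cap(z-P)$. There is a set $S_z\subset P$ such that:*

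1. *$z\in S_z$, and $P\setminus S_z$ is convex.*
2. *If $q\ge1$ and $X\subset S_z$ satisfies $q(x-x')\notin\Sigma_z$ for all distinct $x,x'\in X$, then $|X|\le(8q)^d$.*

*Proof.* Translate so that $z=0$. Let $\Phi$ be the face of $P$ that has $0$ in its relative interior, and let $k=\dim\Phi$. If $k=0$, take $S_z=\{0\}$. Otherwise work in the span of $\Phi$. Since $\Phi$ is a face, $\Sigma_z=\Phi\cap(-\Phi)$.

The convolution $u=1_\Phi*1_\Phi$ is log-concave, supported on $2\Phi$, and positive near $0$. Moreover $u(0)=\mathrm{vol}(\Sigma_z)$. A supergradient of $\ln u$ at $0$ gives a vector $\theta$ with $u(y)\le u(0)e^{-\langle\theta,y\rangle/2}$ for all $y$. Put $Z=\int_\Phi e^{\langle\theta,x\rangle}dx$. Then
$$Z^2=\int u(y)e^{\langle\theta,y\rangle}dy\le u(0)\int_{2\Phi}e^{\langle\theta,y\rangle/2}dy=2^ku(0)Z .$$
Hence $Z\le2^k\mathrm{vol}(\Sigma_z)$.

Let $S_z=\{x\in\Phi:\langle\theta,x\rangle\ge0\}$. Suppose a proper convex combination of two points of $P\setminus S_z$ lies in $\Phi$. Then both points lie in $\Phi$, so both have negative inner product with $\theta$, and so does the combination. This proves part 1.

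For part 2, the sets $x/2+\Sigma_z/(4q)$ with $x\in X$ lie in $\Phi$ and are pairwise disjoint. By Jensen's inequality and the symmetry of $\Sigma_z$, each contributes at least $(4q)^{-k}\mathrm{vol}(\Sigma_z)$ to $Z$. Therefore $|X|\le(8q)^k$. ∎

*Proof of Theorem 4.4.* **Step 1.** Suppose first that $A$ is finite. Divide it into at most $q^n$ classes according to the residues of the integer coordinates modulo $q$. Fix a nonempty class $A'$. Let $\mathbb M'$ be the set of all points of $\mathbb M$ with these residues. It is the image of $\mathbb M$ under an invertible affine map.

Apply Lemma A.1 to $P'=\mathrm{conv}\,A'$ at every $z\in P'\cap\mathbb M'$, and set $C_z=\mathrm{conv}(A'\setminus S_z)$. Then $C_z\subset P'$ and $z\notin C_z$. So the sets $C_z$ have no common point in $\mathbb M'$.

Only finitely many of these sets are distinct. By (F1), some $C_{z_1},\dots,C_{z_t}$ with $t\le2^d$ have no common point in $\mathbb M'$. Since $A'\subset\mathbb M'$, the sets $S_{z_1},\dots,S_{z_t}$ cover $A'$.

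**Step 2.** For each $i$, choose a maximal $X_i\subset A'\cap S_{z_i}$ with the separation property of Lemma A.1. For each $x'\in X_i$, put into $Y$ the point
$$y=x'+(z_i-x')/q .$$
It lies in $P'$. It lies in $\mathbb M$ because $z_i$ and $x'$ have the same residues.

Given $x\in A'\cap S_{z_i}$, maximality provides $x'\in X_i$ with $q(x'-x)\in\Sigma_{z_i}$. Then $w=z_i+(q-1)(x'-x)$ lies in $P'$, and the corresponding $y$ equals $(1-\frac1q)x+\frac1qw$. Over all classes we have used at most $q^n2^d(8q)^d\le(4q)^{2d}$ points.

**Step 3.** Now let $A$ be compact, and consider the compact space of $(4q)^{2d}$-tuples in $P\cap\mathbb M$. The tuples that serve a given $x\in A$ form a closed set. These closed sets have the finite intersection property by Steps 1 and 2, so one tuple serves every $x$.

Finally, $w$ is a convex combination of points of $A$. Hence $G(y)\le(1-\frac1q)G(x)+\frac1q\sup_AG$, which gives (4). ∎

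## B. Proof of Proposition 4.5

We shrink a simplex toward a minimizer, comparing costs with random thresholds. The number of rounds is unbounded. However, the chance that noise changes a comparison decays geometrically with the scale of the round, so one scenario suffices for all rounds.

**Step 1: the grid operation.** Let $\mathcal X'$ be a nonempty intersection of $\mathcal X$ with an affine subspace. Note that $\mathbb M\cap\mathrm{conv}\,\mathcal X'=\mathcal X'$. Let $W$ be the affine hull of $\mathcal X'$, and suppose $k=\dim W\ge1$.

A $k$-simplex $T$ with vertices in $\mathcal X'$ defines coordinates on $W$ in which $T=\mathrm{conv}\{0,e_1,\dots,e_k\}$. Distances below are $\ell_\infty$ distances in these coordinates. With $r=1/(d(d+1))$, the simplex contains the ball of radius $r$ about its centroid $c_T$.

The operation $\mathrm{Grid}(T,m)$ cuts $[-3,3]^k$ into $m^k$ equal closed cubes. There are two cases.

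- *Every cube meets $\mathbb M$.* Choose one point of $\mathbb M$ in each cube. Return the chosen points that belong to $\mathcal X'$, together with the vertices of $T$.
- *Some cube misses $\mathbb M$.* Let $\Pi$ be the projection onto the integer coordinates. The affine space $\Pi W$ is spanned by integer points, so its integer points form a translated lattice of full rank in it. The projected cube is a convex body in $\Pi W$ with no lattice point. By (F2), there is a nonconstant affine function $g$ on $W$ that is integer-valued on $\mathcal X'$ and varies by at most $c_0d^2$ over the cube. It varies by at most $c_0d^2m$ over $[-3,3]^k$. Hence at most $c_0d^2m+1$ slices $\mathcal X'\cap\{g=\text{integer}\}$ cover $\mathcal X'\cap[-3,3]^k$, each of dimension less than $k$. We say that the operation *splits* into these slices.

**Step 2: the procedure.** Set
$$m_0=\frac{768}r,\quad Q=m_0^d+d+1,\quad\tau=\max\Big\{2\varepsilon,\frac{16dQ^2s}\alpha\Big\},\quad m_1=\Big\lceil\frac{18\tau}{r\varepsilon}\Big\rceil .$$
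Let $\zeta_{k,j}$, for $1\le k\le d$ and $j\ge0$, be independent uniform variables on $[1,2]$, independent of $\hat G$.

The call $\mathrm{Search}(\mathcal X')$ outputs $\mathcal X'$ if it is a single point. Otherwise it starts from a simplex $T$ of maximum volume with vertices in $\mathcal X'$, and performs rounds $j=\dots,2,1,0$:

1. Compute $Z=\mathrm{Grid}(T,m_0)$.
2. Keep the points $y\in Z$ with $\hat G(y)-\min_Z\hat G\le2^j\tau\zeta_{k,j}$.
3. If the kept points affinely span $W$, replace $T$ by a simplex of maximum volume with vertices among them. Retain the current $T$ if it is such a simplex.

After round $0$, the call outputs $\mathrm{Grid}(T,m_1)$. If any grid operation splits, the call instead outputs the vertices of $T$, runs Search on each nonempty slice, and stops. Let $Y$ be the set of all points output during $\mathrm{Search}(\mathcal X)$.

Rounds change nothing while $2^j\tau$ exceeds the range of $\hat G$ on the first set $Z$. So each call effectively starts at a finite $j$.

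Put $m=\max\{m_0,m_1\}$. The recursion has depth at most $d$. Each call has at most $c_0d^2m+1$ children and outputs at most $m^d+d+1$ points. Thus $\ln|Y|\le Cd\ln(2d\tau/\varepsilon)$, which gives (5).

**Step 3: the noiseless run succeeds.** Run the procedure with $G$ in place of $\hat G$. Fix $x^\circ\in\mathcal X$ with $G(x^\circ)\le G^*+\varepsilon$, and consider a call with $x^\circ\in\mathcal X'$ and $k\ge1$. We claim that before round $j$,
$$x^\circ\in[-3,3]^k,\qquad G\le G^*+8\cdot2^j\tau\ \text{ at the vertices of }T.\tag{6}$$

Recall that if a simplex has maximum volume among those with vertices in a set, then all points of that set have barycentric coordinates in $[-1,1]$. Therefore (6) holds for all large $j$.

Assume (6), and suppose round $j$ does not split. For $t\in\{1/32,1/16\}$, put
$$T_t=(1-t)x^\circ+tT,\qquad y_t=(1-t)x^\circ+tc_T .$$
The set $T_t$ lies in $[-3,3]^k$ and in $\mathrm{conv}\,\mathcal X'$. By convexity, its points in $\mathbb M$ satisfy
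$$G\le G^*+\varepsilon+8t\,2^j\tau\le G^*+2^j\tau .$$
So every chosen point in $T_t$ is kept.

The cubes have side $\delta=r/128$, and $T_t$ contains the ball of radius $4\delta$ about $y_t$. Let $y$ be within $\delta$ of $y_t$, and let $e\in\{\pm1\}^k$. Some chosen point lies within $\delta$ of $y+\delta e$. It belongs to $T_t$ and to the closed orthant at $y$ with sign pattern $e$. Thus every closed orthant at $y$ contains a kept point, and no hyperplane strictly separates $y$ from the kept points.

It follows that the convex hull of the kept points contains neighborhoods of $y_{1/32}$ and $y_{1/16}$. In the coordinates of the new simplex, both of these points lie in $[-1,1]^k$. Hence
$$x^\circ=2y_{1/32}-y_{1/16}\in[-3,3]^k .$$
Also $\min_ZG\le G^*+2^j\tau$, so every kept point has $G\le G^*+3\cdot2^j\tau$. This proves (6) for the next round.

After round $0$, the vertices have $G\le G^*+3\tau$. Suppose the last grid operation does not split, and take $t=\varepsilon/(3\tau)$. Its cubes have side at most $tr$, so a cube containing $y_t$ lies in $T_t$. The chosen point of that cube is feasible and has $G\le G^*+2\varepsilon$.

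If any operation splits, then $x^\circ$ lies in one of the slices. By induction on the dimension, the noiseless run therefore outputs a point with $G\le G^*+2\varepsilon$.

**Step 4: the actual run follows the noiseless one.** Follow the noiseless run along the chain of calls that contain $x^\circ$. Dimensions strictly decrease along this chain, so each $\zeta_{k,j}$ is used at most once. The set $Z$ in round $(k,j)$ is determined by earlier thresholds. It is therefore independent of $(\zeta_{k,j},\hat G)$, and $|Z|\le Q$.

Put $E=\max_Z|\hat G-G|$, so that $\mathbb E[E]\le Qs$. Replacing $G$ by $\hat G$ changes the kept subset of $Z$ only if $2^j\tau\zeta_{k,j}$ lies within $2E$ of one of the numbers $G(y)-\min_ZG$, $y\in Z$. This has probability at most $4Q^2s/(2^j\tau)$. Summing over $k$ and $j$ gives at most
$$8dQ^2s/\tau\le\alpha/2 .$$
Outside this event, the two runs coincide along the chain. Calls off the chain can only add points to $Y$. ∎

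## C. Proof of Theorem 4.1

**Step 1: list sizes.** By the choice of $J$, we have $|Y_J|\le a_J^{16d}$. Since $a_i=a_{i-1}^2$, Theorem 4.4 gives
$$|Y_{i-1}|\le(16a_i^2)^{2d}\le a_{i-1}^{16d}.$$
All lists lie in $\mathcal X$, because $\mathbb M\cap\mathrm{conv}\,A_i\subset\mathcal X$.

**Step 2: estimation errors.** Condition on $Y_i$ and fix $y\in Y_i$. By (F3) and Markov's inequality, a block average differs from $F(y)$ by more than $a_i\varepsilon_0$ with probability at most
$$\frac{2\sigma^p(B/a_i)^{1-p}}{(a_i\varepsilon_0)^p}=\frac{2}{8^pa_i}\le\frac1{4a_i}.$$
The median does so with probability at most
$$2^{m_i}(4a_i)^{-m_i/2}=a_i^{-m_i/2}\le\tfrac\alpha2\,a_i^{-16d-1}.$$
Take a union bound over $y$ and $i$, and include the event of Proposition 4.5. With probability at least $1-\alpha$,
$$\min_{Y_J}G\le G^*+2\varepsilon,\qquad|\hat F_i-F|\le a_i\varepsilon_0\ \text{ on }Y_i\text{ for all }i.$$
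We work on this event. In particular, $|\hat F_i-G|\le a_i\varepsilon$ on $Y_i$.

**Step 3: validity.** The set $A_i$ contains a minimizer of $G$ on $Y_i$, and $G$ varies by at most $4a_i\varepsilon$ on $A_i$. By (4),
$$\min_{Y_{i-1}}G\le\min_{Y_i}G+\varepsilon/a_i .$$
Summing gives $\min_{Y_0}G\le G^*+3\varepsilon$. Therefore
$$\hat F_0(\hat x)\le G^*+5\varepsilon\le F^*+6\varepsilon,\qquad F(\hat x)\le\hat F_0(\hat x)+2\varepsilon .$$
These are the asserted inequalities. The length of the interval is $8\varepsilon_0+8\eta$.

**Step 4: sample count.** Put $\kappa=d+\ln(2/\alpha)$ and $\Lambda=d\ln(2d)+\ln(2B/\alpha)$. Since $s/\varepsilon\le B$, the choice of $J$ gives $2^J\le C\Lambda$. Using $d\ln(\Lambda/d)\le\Lambda$, we get $d(J+1)\le C\Lambda$. The number of scenarios used is thus at most
$$1+\sum_{i=0}^Jm_i\Big(\frac B{a_i}+1\Big)\le C\big(\kappa B+d(J+1)+\ln(2/\alpha)\big)\le C_1\big(\kappa B+d\ln(2d)\big)$$
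for a universal $C_1\ge1$.

Choose $B=N/(2C_1\kappa)$. The hypothesis on $N$ ensures that $B\ge1$ and that the count is at most $N$. Finally, $\varepsilon_0\le C\sigma(\kappa/N)^{1-1/p}$. ∎

## D. Proof of Theorem 4.6

**Step 1: a common construction.** Let $P$ be a polytope that meets $\mathcal X$. Let $\{g_\omega\}$ be finitely many convex Lipschitz functions on $\mathbb R^d$ that map $P$ into $[0,1]$. Add a blank scenario with $g_{\rm blank}=0$, and give it probability $1-\rho$. Define
$$f(x,\omega)=s\max\{g_\omega(x),\ \lambda\,\mathrm{dist}(x,P)\},\qquad s=\tfrac12\sigma\rho^{-1/p},$$
where $\lambda$ exceeds all the Lipschitz constants.

These costs are convex. The difference $f(x,\omega)-s\lambda\,\mathrm{dist}(x,P)$ lies in $[0,s]$ and vanishes on blank scenarios. So the moment bound holds everywhere.

Let $\bar g$ be the mean of $g_\omega$ given a non-blank scenario. If $\bar g$ vanishes at a point of $P\cap\mathcal X$, then $F^*=0$. In general,
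$$F\ge s\max\{\rho\bar g,\ \lambda\,\mathrm{dist}(\cdot,P)\}.$$
By compactness, feasible points within $1/\lambda$ of $P$ approach $P\cap\mathcal X$ uniformly as $\lambda\to\infty$. We can therefore fix $\lambda$, independently of the scenario distribution, so that
$$\bar g\ge\tfrac14\text{ on }P\cap\mathcal X\quad\Longrightarrow\quad F^*\ge\Delta:=\frac{s\rho}8=\frac{\sigma\rho^{1-1/p}}{16}.\tag{7}$$

**Step 2: the term $\ln(\nu/\alpha)$.** Let $P$ be the empty polytope, with vertices $x_1,\dots,x_\nu$. Choose affine functions $\ell_i$ with $\ell_i(x_i)=1$ and $\ell_i(x_j)\le0$ for $j\ne i$. For $\omega\subset\{1,\dots,\nu\}$, let $g_\omega$ be the maximum of $0$ and the $\ell_i$ with $i\in\omega$.

In instance $0$, a non-blank scenario is a uniformly random subset, so $F^*\ge\Delta$ by (7). In instance $i\ge1$, it is a uniformly random subset that avoids $i$, so $F^*=0$.

The one-scenario likelihood ratios $r_i$ satisfy $\mathbb E_0r_i^2=1+\rho$, and $\mathbb E_0r_ir_j=1$ for $i\ne j$. Take $\rho=N^{-1}\ln(1+\nu/(16\alpha))$, which is at most $1$. The $N$-scenario likelihood ratio of the uniform mixture of instances $1,\dots,\nu$ then has variance
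$$\frac{(1+\rho)^N-1}\nu\le\frac1{16\alpha}.$$

The event $U_{N,\alpha}<\Delta$ has probability at most $\alpha$ in instance $0$. By the Cauchy–Schwarz inequality, it has probability at most $\alpha+1/4$ under the mixture. Under the mixture, $L_{N,\alpha}>0$ has probability at most $\alpha$. So on some instance the length is at least $\Delta$ with probability at least $1/2$. Here $\rho\ge c\ln(\nu/\alpha)/N$.

**Step 3: the term $k$.** By Step 2, we may assume that $k$ exceeds a universal constant. Choose affine coordinates in which $[-1,1]^k\times\{0\}\subset\mathcal X$.

For a universal $c_1\in(0,1)$, there is a set $\mathcal C\subset\{\pm1\}^k$ with $|\mathcal C|\le2^{k/8}$ such that any $\lfloor c_1k\rfloor$ coordinates of a uniform element are independent fair signs. (Take the dual of a linear code meeting the Gilbert–Varshamov bound.) Let $P=\mathrm{conv}\,\mathcal C$, and let $g_{(j,t)}(x)=(1-tx_j)/2$ for $j\le k$ and $t=\pm1$.

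In instance $v\in\{\pm1\}^k$, a non-blank scenario is $(j,v_j)$ with $j$ uniform. Then $\bar g(x)=(1-\langle v,x\rangle/k)/2$ on $P$. If $v\in\mathcal C$, then $F^*=0$. If $v$ is uniform on $\{\pm1\}^k$, Hoeffding's inequality shows that the hypothesis of (7) fails with probability at most $2^{k/8}e^{-k/8}\le1/16$.

Take $\rho=c_1k/(16N)$. With probability at least $15/16$, at most $c_1k$ scenarios are non-blank. On that event, the sample has the same law whether $v$ is uniform on $\mathcal C$ or on $\{\pm1\}^k$.

Hence, for $v$ uniform on $\mathcal C$, the event $U_{N,\alpha}<\Delta$ has probability at most $\alpha+1/8$, and $L_{N,\alpha}>0$ has probability at most $\alpha$. Again some instance has length at least $\Delta$ with probability at least $1/2$. The larger of the bounds from Steps 2 and 3 proves the theorem. ∎

## E. Proof of Theorem 4.8

Call $x\in K$ *bad* if $|F_\ell(x)-F(x)|>\varepsilon$ for at least $m/5$ blocks. By (F3), each block errs in this way with probability at most $2^{-10}$. So a fixed point is bad with probability at most $2^m2^{-2m}=2^{-m}$. If a fixed minimizer of $F$ on $\mathcal X$ is not bad, then $\hat v\le F^*+\varepsilon$.

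**Step 1: reduction to $h$ convex regions.** The set $\{x\in K:F(x)\le F^*-\varepsilon\}$ is compact, convex and disjoint from $\mathcal X$. Every feasible point lies in an open half-space that misses this set. Finitely many of these half-spaces cover $\mathcal X$. By the Helly property applied to their complements, at most $h$ of them do. Thus $\mathcal X$ is covered by at most $h$ nonempty convex sets $D\subset K$ with $\inf_DF\ge F^*-\varepsilon$.

**Step 2: few points are bad.** Fix one such $D$, of dimension $k$. Measure volume in its affine hull, using counting measure if $k=0$. Subtract a constant from $f$ so that $\inf_DF=0$. Choose $x_0\in D$ with $F(x_0)\le\varepsilon/2$, and set
$$S=\{x\in D:F(x)\le\varepsilon\},\qquad S'=\{x\in D:F(x)\le3\varepsilon\},$$
$$E=S'-S',\qquad\Omega=D\cap(x_0+4E).$$
Shrinking a full-dimensional simplex of $D$ toward $x_0$ shows that $\mathrm{vol}(S)>0$. Convexity gives $x_0+(S'-x_0)/6\subset S$. With (F4), this yields $\mathrm{vol}(\Omega)\le96^k\mathrm{vol}(S)$.

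By Markov's inequality, except with probability $2\cdot192^k2^{-m}$,
$$\mathrm{vol}\{x\in\Omega:x\text{ is bad}\}<2^{-k-1}\mathrm{vol}(S).\tag{8}$$

**Step 3: a low median contradicts (8).** Suppose (8) holds and some $x\in D$ has median at most $-5\varepsilon$. Let $z\in S$ be a point that is not bad. More than $m/5$ blocks satisfy both $F_\ell(z)\le2\varepsilon$ and $F_\ell(x)\le-5\varepsilon$. For these blocks,
$$F_\ell((1-t)z+tx)\le(2-7t)\varepsilon,\qquad0\le t\le1 .$$
So $(1-t)z+tx$ is bad if $t=1/2$. It is also bad whenever it lies outside $S'$.

Let $\|\cdot\|_E$ be the gauge of $E$, and let $t$ be the largest number in $[0,1/2]$ with $t\|x-x_0\|_E\le5/2$. Every point of $S_t=(1-t)S+tx$ is within gauge distance $1$ of $x_0+t(x-x_0)$. Hence $S_t\subset\Omega$, and either $t=1/2$ or $S_t$ misses $S'$.

By (8), at least half the volume of $S$ is not bad. Its image in $S_t$ consists of bad points and has volume at least $2^{-k-1}\mathrm{vol}(S)$. This contradicts (8).

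Undoing the normalization, the median is at least $F^*-6\varepsilon$ throughout $D$. Therefore $F^*-6\varepsilon\le\hat v\le F^*+\varepsilon$, except with probability $(1+2h\cdot192^d)2^{-m}\le\alpha$. ∎
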